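# Bits Versus Search Width in Universal Compression of Sparse Signals

Claude

*Autonomous unpublished manuscript*

**[Can a better encoder spare the decoder an exhaustive search?]**

An encoder that does not know the sparsifying basis can describe a $K$-sparse vector in the unit ball of $\mathbb R^N$ to accuracy $\epsilon$ with $O(K\log(N/K)+K\log(1/\epsilon))$ bits, if the decoder tries every sparsity pattern. Quantized compressive sampling is far easier to decode, but it pays the product of the two logarithms. We find the exact tradeoff between these extremes for *pursuit decoders*, which repeatedly maximize arbitrary scores over sets of $\delta K$ basis vectors and retrieve $K(N/K)^{o(1)}$ vectors in all. For worst-case signals and $0<\delta<1$, the least number of bits over all encoders is

$$\left(\frac{2\delta}{\ln\frac1{1-\delta}}+o(1)\right)K\,\ln\frac NK\,\log_2\frac1\epsilon .$$

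Here $K$, $N/K$ and $1/\epsilon$ grow, $\ln\ln(1/\epsilon)=o(\ln(N/K))$, and the error probability vanishes. Scalar quantization of Gaussian measurements attains the bound. When $K=N^{o(1)}$, the same lower bound holds, under mean-squared error, for decoders that are polynomials of degree $\delta K$ in the basis.

## BACKGROUND

### A SUM AND A PRODUCT

Let $x=Vu$, where $V$ is an orthogonal $N$-by-$N$ matrix, $\|u\|\le1$, and $u$ has at most $K$ nonzero entries. Their positions form the sparsity pattern $J$. An encoder that knows $V$ can send $J$ and then the values, for a cost of order $K\log(N/K)+K\log(1/\epsilon)$ bits.

Goyal, Fletcher, and Rangan [1] asked what is lost when only the decoder knows $V$. They found a large penalty for ordinary quantization of random measurements. They also observed that binning can largely remove the penalty, with a much more complex decoder, and they left practical schemes as an open problem.

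Later work developed both options. Boufounos's periodic quantizers [2] use a number of bits of the order of the sum above, with exhaustive decoding. Sigma-delta and adaptive quantizers [3], [4] have tractable decoders, but their error from $B$ bits is roughly $2^{-cB/(K\log N)}$. This corresponds to the product $K\log N\log(1/\epsilon)$. The same product results from finely quantizing the roughly $2K\ln N$ measurements used by $\ell_1$ minimization [5] or orthogonal matching pursuit (OMP) [6].

### WHAT IS KNOWN ABOUT THE GAP

For Gaussian linear measurements, there is evidence that fast decoders cannot manage with far fewer measurements. It comes from overlap gaps [7], low-degree polynomials [8], and lower bounds for first-order methods [9]. These results fix the observation model. In compression the observation is ours to design, and it may involve hashing, lattices, or any other nonlinear operation. A converse must cover all such designs.

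Two other results are close in spirit. Do Ba et al. [10] bound the size of noise-tolerant *linear* sketches by placing signals at many scales, an idea that we also use. Klinc et al. [11] show that blocks encrypted separately by a block cipher resist generic compression when only the decoder has the key. Neither result treats arbitrary encoders of exactly sparse signals.

## SEARCH AS A RESOURCE IN SOURCE CODING

OMP tests one column of $V$ at a time, while exhaustive search tests $K$ columns jointly. We use the number of jointly tested columns to measure decoding effort. Define

$$\varphi(\delta)=\frac{2\delta}{\ln(1/(1-\delta))},\qquad \varphi(0)=2 .$$

This function is continuous and decreases to zero as $\delta\to1$. Table 1 previews the results.

**[TABLE 1] BITS USED BY THE BEST ENCODER, UNDER THE ASSUMPTIONS OF THEOREMS 1–3. HERE $B_0=K\ln(N/K)\log_2(1/\epsilon)$, AND PURSUIT DECODERS RETRIEVE $K(N/K)^{o(1)}$ COLUMNS.**

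| DECODER | BITS |
|---|---|
| Pursuit of width 1, or any width $o(K)$ | $(2+o(1))B_0$ |
| Pursuit of width $\delta K$, $\delta<1$ | $(\varphi(\delta)+o(1))B_0$ |
| Exhaustive search (known [2]) | $O(K\log(N/K)+K\log(1/\epsilon))$ |
| Column degree $\delta K$, with $K=N^{o(1)}$ | at least $(\varphi(\delta)-o(1))B_0$ |

### MODELING ASSUMPTIONS

The encoder and decoder share a random seed $\omega$, independent of $(V,u)$. The encoder is any measurable map $(x,\omega)\mapsto W\in\{0,1\}^B$. The decoder outputs $\hat x\in\mathbb R^N$. A code has *reliability* $p$ if $\Pr(\|x-\hat x\|\le\epsilon)\ge p$ for every orthogonal $V$ and every $K$-sparse $u$ with $\|u\|\le1$.

A *pursuit decoder of width $d$* starts with $(W,\omega)$ and uses $V$ through searches. In a search, it specifies a measurable score function of $(T,V_T)$, where $T$ ranges over all sets of at most $d$ indices and $V_T$ denotes those columns. It receives the maximizing set and *retrieves* its columns. Ties are broken by a fixed order.

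A score may depend on everything that the decoder has seen. There is no bound on the number of searches, their precision, or the computation between them. We write $H$ for a bound on the number of distinct columns retrieved.

OMP has width 1 with $H=K$. Iterative hard thresholding with $t$ iterations has width 1 with $H=O(Kt)$. Soft-thresholding and homotopy solvers for the lasso have width 1, with $H$ the number of columns that ever become active. Local search that exchanges $d$ columns has width $d$, and exhaustive search has width $K$.

Put $\lambda=\ln(N/K)$ and $L=\ln(1/\epsilon)$. Throughout, $d\ge1$ and $N\to\infty$ with

$$K\to\infty,\quad \lambda\to\infty,\quad L\to\infty,\quad \ln L=o(\lambda),\quad d/K\to\delta\in[0,1). \tag{1}$$

For example, $K=N^{0.9}$ and $\epsilon=N^{-10}$ are allowed. "With high probability" means with probability tending to one.

## ANALYSES

We begin with exhaustive search, whose known analysis supplies a tool for the other cases.

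### EXHAUSTIVE SEARCH

A *periodic bit at scale $\Delta$* is $\operatorname{sign}\cos(\langle g,x\rangle/\Delta+\vartheta)$, with $g$ standard Gaussian and $\vartheta$ uniform on $[0,2\pi]$ [2]. By the Fourier series of the square wave, two vectors at distance $s\Delta$ give different bits with probability [12]

$$\Psi(s)=\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}j^{-2}e^{-j^2s^2/2}.$$

**LEMMA 1.** For each $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $\mathcal N$ be a finite set with $\operatorname{dist}(x,\mathcal N)\le2\Delta$. Take $M'\ge C\ln|\mathcal N|$ independent periodic bits at scale $\Delta$. With probability at least $1-2e^{-M'/C}$, any point of $\mathcal N$ with the fewest disagreements is within $\operatorname{dist}(x,\mathcal N)+\gamma\Delta$ of $x$.

*Proof.* Since $\Psi$ is continuous and strictly increasing, $b=\min_{0\le s\le2}[\Psi(s+\gamma)-\Psi(s)]$ is positive. By Hoeffding's inequality, all disagreement frequencies are within $b/2$ of their means, except with probability $2|\mathcal N|e^{-M'b^2/2}$. Take $C=4/b^2$. ∎

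Apply the lemma with $\Delta=\epsilon$ and $\gamma=1/2$ to an $\epsilon/2$-net of the sparse signals. One search of width $K$ then succeeds with $O(K\lambda+KL)$ bits.

### PARTIAL SEARCH WITH SCALAR QUANTIZATION

**THEOREM 1.** Assume (1) and fix $\theta>0$. There are codes with reliability tending to one and

$$B\le(1+\theta+o(1))\,\varphi(\delta)\,K\ln(N/K)\log_2(1/\epsilon),$$

whose decoders have width $d$ and retrieve $O(KL)$ columns. The encoder takes nonadaptive Gaussian measurements and quantizes and codes each one separately.

*Proof.* Let $\Phi$ have $M=\lceil(1+\theta)\varphi(\delta)K\lambda\rceil$ rows and independent $\mathcal N(0,1/M)$ entries. Then $A=\Phi V$ has the same law, and $K=o(M)$. Let $\eta>0$ be a small constant.

Round each entry of $\Phi x$ to a multiple of $\eta\epsilon/\sqrt M$ to obtain $\hat y$. A Rice code represents the integer $j$ with at most $\log_2(1/(\eta\epsilon))+3+\eta\epsilon|j|$ bits. With high probability, $M(\log_2(1/\epsilon)+O(1))$ bits therefore suffice. We count overflow as failure. Some periodic bits are added below.

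*Properties of $A$.* The following hold with high probability. Standard Gaussian singular value bounds and a union bound give a constant $C_0$ such that

$$\|Ah\|\le C_0\|h\|\ \text{ for all $2K$-sparse }h,\qquad \|A_J^{\mathsf T}A_J-I\|=o(1). \tag{2}$$

If $\delta>0$, put $b=(1-\delta)^{1/(1+\theta/2)}>1-\delta$. For all $J'\subseteq J$ and all $T$ disjoint from $J'$ with $|T|\le d$,

$$\operatorname{dist}(Au_{J'},\operatorname{span}A_T)^2\ge b\,\|Au_{J'}\|^2. \tag{3}$$

This is a first-moment calculation of the kind used in [7]. It suffices to take $|T|=d$. The ratio of the two squared lengths is $\mathrm{Beta}((M-d)/2,d/2)$, so it falls below $b$ with probability at most $b^{M/2}e^{o(M)}$. There are at most $e^{(\delta+o(1))K\lambda}$ pairs $(J',T)$, while $b^{M/2}\le\exp(-\frac{1+\theta}{1+\theta/2}\delta K\lambda)$.

If $\delta=0$, put $\tau=(1+\theta/2)^{-1/2}$. For all $J'\subseteq J$,

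$$\#\{j\notin J:\ |\langle A_j,Au_{J'}\rangle|>\tau\|Au_{J'}\|/\sqrt K\}<K/2. \tag{4}$$

Indeed, given $A_J$, the indices qualify independently with probability at most $2e^{-(1+\theta)\tau^2\lambda}$. Since $(1+\theta)\tau^2>1$, the chance that $K/2$ of them qualify is $e^{-\Omega(K\lambda)}=o(2^{-K})$.

*The search.* The decoder works in rounds. It enters a round with a number $\Delta>\epsilon/2$, a set $R$ of at most $K$ retrieved columns, and a vector $\hat u$ supported on $R$, such that

$$\|u_{J\setminus R}\|\le\Delta,\qquad\|\hat u-u_R\|\le\eta\Delta. \tag{5}$$

Initially $\Delta=1$, $R=\emptyset$, and $\hat u=0$. Let $y'=\hat y-A\hat u$. If $\delta>0$, the decoder finds the set $T$ of at most $d$ columns of $A$ whose span is closest to $y'$. If $\delta=0$, it uses searches of width 1 to find the set $T$ of the $2K$ columns with the largest $|\langle A_j,y'\rangle|$.

We claim that there is $c\in(0,1/2]$, depending only on $\delta$ and $\theta$, such that for small $\eta$,

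$$\|u_{J\setminus(R\cup T)}\|\le(1-c)\Delta. \tag{6}$$

Put $J'=J\setminus R$ and $a=\|u_{J'}\|$. We may assume $a\ge\Delta/2$. By (2) and (5), $y'=Au_{J'}+\nu$ with $\|\nu\|=O(\eta)a$.

Suppose $\delta>0$. The $d$ largest entries of $u_{J'}$ carry at least a fraction $d/K$ of its energy. Compare $T$ with that set, and apply (3) to $J'\setminus T$. This gives

$$(\sqrt b-o(1))\|u_{J'\setminus T}\|\le(\sqrt{1-\delta}+o(1))\,a+2\|\nu\|,$$

which proves (6).

Suppose $\delta=0$, and fix $\tau_1\in(\tau,1)$. Fewer than $K$ indices outside $J$ have $|\langle A_j,y'\rangle|\ge\tau_1a/\sqrt K$. Otherwise, by (4), at least $K/2$ indices would have $|\langle A_j,\nu\rangle|\ge(\tau_1-\tau-o(1))a/\sqrt K$, contradicting (2) for small $\eta$. So $T$ contains every index that reaches this level. Also $\|A_J^{\mathsf T}y'-u_{J'}\|=(O(\eta)+o(1))a$. Hence $\|u_{J'\setminus T}\|\le(\tau_1+O(\eta)+o(1))a$, which again proves (6).

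*The update.* For this round, the encoder supplies $M'=\lceil\sqrt{K\lambda(K+\ln L)}\rceil$ fresh periodic bits at scale $\Delta$. Put $\gamma=\eta^2/32$. Take a $\gamma\Delta$-net of the $K$-sparse vectors that are supported on $R\cup T$ and lie within $2\Delta$ of $\hat u$. It has $e^{O(K)}$ points, and one of them is within $\gamma\Delta$ of $u_{R\cup T}$. Lemma 1 selects a point $\hat u'$ with

$$\|u-\hat u'\|\le\|u_{J\setminus(R\cup T)}\|+2\gamma\Delta .$$

By Pythagoras, $\|\hat u'-u_{R\cup T}\|^2\le8\gamma\Delta^2=(\eta\Delta/2)^2$. Thus, for small $\eta$, (5) holds for $\hat u'$ and its support with $(1-c/2)\Delta$ in place of $\Delta$.

The values of $\Delta$ are known in advance. After $O(L)$ rounds, $\Delta\le\epsilon/2$ and the error is at most $\epsilon$. The updates fail with total probability $O(L)e^{-M'/C}=o(1)$ and use $O(LM')=o(K\lambda L)$ bits. ∎

### LOSS FROM PARTIAL SEARCH

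No encoder improves on this construction.

**THEOREM 2.** Assume (1). Let $K\le H<N$, with $\ln L=o(\ln(N/H))$, and fix $p\in(0,1]$. Every code with reliability $p$ whose decoder has width $d$ and retrieves at most $H$ columns satisfies

$$B\ge(p-o(1))\,\varphi(\delta)\,K\ln(N/H)\log_2(1/\epsilon).$$

For $H=K(N/K)^{o(1)}$ and reliability tending to one, this matches Theorem 1. The product of logarithms persists even for $H=N^{0.99}$.

The hard signals have one large coefficient and $K-1$ small ones. The large coefficient conceals the scale of the others from the encoder. We show that at some scale the message says too little about *every* moderately sized subset of the active columns.

#### A source with a hidden scale

Put $k=K-1$ and fix $\bar\delta\in(0,1)$. Let $0<\Lambda\le\lambda$ and an integer $\ell_0\in[1,\bar\delta k]$ satisfy $\ln L+\ln(k/\ell_0)=o(\Lambda)$. We consider encoders with $B\le3K\Lambda L$. Define

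$$n=2\lceil(\Lambda Lk/\ell_0)^3\rceil,\qquad m=\lfloor(N-1)/n\rfloor,\qquad r=\sqrt{\Lambda\ln n}.$$

Then $\ln n=o(r)$, $r=o(\Lambda)$, and $m/k\to\infty$. Call $U\subseteq\{1,\dots,k\}$ *admissible* if $\ell_0\le|U|\le\bar\delta k$. We write $\ell=|U|$. Since $\binom k\ell\le n^\ell$ for $\ell\ge\ell_0$,

$$\sum_{U\text{ admissible}}e^{-r|U|}=o(1). \tag{7}$$

For a scale $t>0$, put $\sigma=e^{-t}$. Draw $y\sim\mathcal N(0,(1-\sigma^2)I_N)$. Draw $V$ uniformly among orthogonal matrices with first column $v_0=y/\|y\|$. Divide the next $mn$ columns into $m$ *groups* of size $n$. Let $E_i$ be the span of group $i$, and let $\bar v_i$ be its first column.

Independently draw distinct uniform groups $s_1,\dots,s_k$, independent amplitudes $a_1,\dots,a_k\sim\chi_n$, and scalars $\zeta\sim\mathcal N(0,1)$ and $\rho\sim\chi_{N-1}$. Set

$$\hat z=\frac1{\|a\|}\sum_ja_j\bar v_{s_j},\qquad z=\zeta v_0+\rho\hat z,\qquad X=y+\sigma z,\qquad x=\frac X{2\sqrt N}.$$

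The signal $x$ is $K$-sparse in $V$, and $V$ is uniformly distributed. The vector $z$ is standard Gaussian and independent of $y$. Hence $X\sim\mathcal N(0,I_N)$ at every scale, and $\|x\|\le1$ with high probability.

All conditioning below includes $\omega$. Let $\mathcal F_U$ be the σ-field generated by $y$, all $s_j$, all $E_i$, and all columns *outside* the groups $s_j$, $j\notin U$. Write

$$\hat z=c_Ug_U+\sqrt{1-c_U^2}\;\xi_U,\qquad c_U=\|a_U\|/\|a\|,$$

where $g_U$ and $\xi_U$ are the unit vectors along the sums over $j\in U$ and $j\notin U$. We need three facts about sets with $|U|\le\bar\delta k$.

**(F1)** Given $\mathcal F_U,\zeta,\rho,a_U,c_U$, the vector $\xi_U$ is uniform on the unit sphere of $E^U=\bigoplus_{j\notin U}E_{s_j}$. This space has dimension $D\ge(1-\bar\delta)kn$. The reason is that, given $\mathcal F_U$, the vectors $a_j\bar v_{s_j}$, $j\notin U$, are independent standard Gaussians in their subspaces.

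**(F2)** For $U\neq\emptyset$, the triple $(\zeta,\rho,c_U)$ is independent of $(\mathcal F_U,g_U)$, by the independence of sums and proportions of gamma variables. Also $c_U$ is independent of $(y,z)$. Since $c_U^2\sim\mathrm{Beta}(\ell n/2,(k-\ell)n/2)$ has integer parameters, its density is at most $kn/2$. So the density of $c_U$ is at most $kn$.

**(F3)** With high probability, $c_U^2\le(1+o(1))\max(\ell,\ell_0)/k$ for all $U$ at once. This follows from $\mathrm E\sum_j|a_j^2/n-1|\le k\sqrt{2/n}=o(\ell_0)$.

First, a decoder that lacks many active groups cannot be accurate.

**LEMMA 2.** For each message $w$ and each $U$ with $|U|\le\bar\delta k$, let $\hat X_{w,U}$ be $\mathcal F_U$-measurable. With high probability, all these vectors satisfy $\|X-\hat X_{w,U}\|\ge\sigma\sqrt{(1-\bar\delta)N}/4$.

*Proof.* Under the conditioning in (F1), $X$ is uniform on a sphere in an affine space of dimension $D$. A ball of half the radius covers at most a cap of angular radius $\pi/6$, whose measure is at most $e^{-3D/8}$. There are at most $2^{B+k}=e^{o(D)}$ pairs $(w,U)$. By (F3), all the radii are at least $\sigma\sqrt{(1-\bar\delta)N}/2$ with high probability. ∎

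Now define the events

$$\mathcal T_{w,U}=\left\{\Pr(W=w\mid\mathcal F_U)>e^{(1-\eta)\ell\Lambda}\Pr(W=w\mid y)\right\}.$$

Call the outcome *loud* if $\mathcal T_{W,U}$ occurs for some admissible $U$, and *quiet* otherwise.

**PROPOSITION 1.** Fix $0<\kappa<\kappa'<1$, and suppose $B\ln2\le\kappa\,\varphi(\bar\delta)K\Lambda L$. There is a constant $\eta>0$ such that, for all large $N$, some deterministic scale $t\le(1-\eta)L$ has $\Pr(\text{loud})\le\kappa'$.

The proof is given in "Proof of Proposition 1." We first draw the consequence for pursuit decoders.

#### Proof of Theorem 2

Take $\Lambda=\ln(N/H)$ and $\ell_0=\lceil k/\Lambda\rceil$. Suppose the theorem fails along a subsequence. By continuity of $\varphi$, we can choose $\bar\delta>\delta$ and $\kappa<\kappa'<p$ so that Proposition 1 applies. Use the scale that it provides. For large $N$, we have $\ell_0+d\le\bar\delta k$.

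Let $\mathrm{Run}(w,U)$ be the decoder's run on message $w$ when every search is restricted to sets that avoid the groups $s_j$, $j\notin U$. Stop this run if it would exceed $H$ columns. It is $\mathcal F_U$-measurable.

Say that a run *touches* a group when it retrieves one of its columns. Suppose that, at some moment, the active groups touched by the actual run are exactly those indexed by $U$. Then the actual run agrees with $\mathrm{Run}(W,U)$ up to that moment. This holds because a maximizer that lies in a subfamily is also the maximizer of that subfamily.

If the run ends with $|U|<\ell_0$, apply Lemma 2 to the rescaled outputs of the restricted runs, taking zero when there is no output. Outside an event of probability $o(1)$, the error in $x$ is at least a constant times $\sigma\ge\epsilon^{1-\eta}$. This exceeds $\epsilon$.

Otherwise, consider the first moment at which $|U|\ge\ell_0$. That set $U$ is admissible. Let $\mathcal C_{w,U}\in\mathcal F_U$ be the event that $\mathrm{Run}(w,U)$ touches every $s_j$ with $j\in U$. For a *fixed* $w$, this run is determined by $\omega$, $V$, and $(s_j)_{j\notin U}$. The remaining $s_j$ are still uniform, so

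$$\Pr(\mathcal C_{w,U}\mid y)\le\left(\frac H{m-k}\right)^{\ell}=e^{-(1-o(1))\ell\Lambda}.$$

Therefore

$$\Pr(\mathcal C_{W,U},\text{ quiet})\le\sum_w\mathrm E\left[\Pr(W=w\mid\mathcal F_U)\,\mathbf 1_{\mathcal C_{w,U}\setminus\mathcal T_{w,U}}\right]\le e^{-(\eta-o(1))\ell\Lambda}.$$

By (7), the sum over admissible $U$ is $o(1)$. The decoder thus succeeds with probability at most $\kappa'+o(1)$. Reliability $p$ requires at least $p-o(1)$, a contradiction. ∎

---

### CORRELATED GAUSSIANS AND RANDOM SUBSPACES

Let $Z,Z'$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$. We use two classical inequalities. Nelson's hypercontractivity [13] implies that, for a set $\mathcal A$ of Gaussian measure $\mu$,

$$\Pr(Z\in\mathcal A,\ Z'\in\mathcal A)\le\mu^{2/(1+|\varrho|)}. \tag{8}$$

Borell's reverse inequality [14] states that $\mathrm E[F(Z)G(Z')]\ge\|F\|_s\|G\|_s$ for nonnegative $F,G$, when $0<s<1$ and $0\le\varrho\le1-s$. For functions with values in $[0,1]$, it gives

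$$\mathrm E[F(Z)G(Z')]\ge(\mathrm EF\cdot\mathrm EG)^{1/s}. \tag{9}$$

The next lemma is a simple relative of the subspace sampling theorem of Klartag and Regev [15].

**LEMMA 3.** Let $E$ be a uniform $D$-dimensional subspace of a Euclidean space, and let $\xi$ be uniform on its unit sphere. Let the event $\mathcal T$ be conditionally independent of $\xi$ given $E$. For $\beta>0$, with probability at least $1-e^{-\beta}$,

$$\Pr(\mathcal T\mid\xi)\le2e^{\beta^2/D}\sqrt{\Pr(\mathcal T)}.$$

*Proof.* Let $\mathcal A$ be the cone of directions on which the inequality fails, and suppose its measure is $\mu>e^{-\beta}$. Realize $E$ as the range of a Gaussian matrix $G$ with $D$ columns. Let $b,b'$ be independent uniform unit vectors in $\mathbb R^D$.

Given $E$, the direction of $Gb$ is uniform in $E$. Given $b$ and $b'$, the vectors $Gb$ and $Gb'$ are standard Gaussians with correlation $\varrho=\langle b,b'\rangle$. Jensen's inequality, (8), and the bound $\mathrm Ee^{s\varrho}\le e^{s^2/(2D)}$ give

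$$\mathrm E\left[\Pr(\xi\in\mathcal A\mid E)^2\right]\le\Pr(Gb\in\mathcal A,\ Gb'\in\mathcal A)\le\mu^2\,\mathrm Ee^{2\beta|\varrho|}\le2\mu^2e^{2\beta^2/D}.$$

By Cauchy–Schwarz, $\Pr(\mathcal T,\ \xi\in\mathcal A)\le\sqrt2\,\mu e^{\beta^2/D}\sqrt{\Pr(\mathcal T)}$. This contradicts the definition of $\mathcal A$. ∎

---

### PROOF OF PROPOSITION 1

Take $\eta<1/3$ small enough that $(1+4\eta)\bar\delta<1$. Steps 1–3 concern one scale $t$, and their error terms are uniform in $t$ and $\omega$. Step 4 combines the scales.

*Step 1: Reduce to one direction.* Markov's inequality gives $\Pr(\mathcal T_{w,U}\mid y)\le e^{-(1-\eta)\ell\Lambda}$. Define

$$h_{w,U}=\Pr(\mathcal T_{w,U}\mid y,z,g_U),\qquad\bar h_{w,U}(y,g_U)=\Pr(\mathcal T_{w,U}\mid y,g_U).$$

Since $W$ is a function of $(y,z)$, we have $\Pr(\mathcal T_{W,U},\ h_{W,U}<e^{-r\ell})\le e^{-r\ell}$. By (7), these events can be discarded for all admissible $U$.

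Condition on $(y,g_U,\zeta,\rho,c_U)$. By (F2), the probability of $\mathcal T_{w,U}$ is then $\bar h_{w,U}$. By rotational invariance, $E^U$ is a uniform subspace of $\{y,g_U\}^\perp$. Revealing $\xi_U$ is now the same as revealing $z$. By (F1), Lemma 3 applies.

Take $\beta=B+k$. Our choice of $n$ gives $\beta^2/D\le\ell_0$ for large $N$. Except with probability $2^{B+k}e^{-\beta}=o(1)$, we obtain

$$h_{w,U}\le2e^\ell\,\bar h_{w,U}^{1/2}\qquad\text{for all $w$ and all admissible $U$}.$$

Up to probability $o(1)$, a loud outcome therefore has $g_U\in\mathcal A_{W,U}(y)$ for some admissible $U$, where

$$\mathcal A_{w,U}(y)=\{g:\ \bar h_{w,U}(y,g)\ge e^{-3r\ell}\}.$$

By Markov's inequality, the uniform measure of this set on the unit sphere of $y^\perp$ is at most

$$e^{3r\ell-(1-\eta)\ell\Lambda}. \tag{10}$$

Let $\Omega_U$ be the event, determined by $(y,z)$, that $|\rho^2/N-1|\le N^{-1/4}$ and

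$$\Pr\left(g_U\in\mathcal A_{W,U}(y),\ c_U^2\le(1+\eta)\ell/k\ \middle|\ y,z\right)\ge e^{-r\ell}.$$

Using (F3), and (7) once more, we conclude that

$$\Pr(\text{loud})\le\Pr\Big(\bigcup_{U\text{ admissible}}\Omega_U\Big)+o(1). \tag{11}$$

*Step 2: Replace the direction by a Gaussian observation.* The right side of (11) involves only $(y,z)$. Let $X$ be the value at time 1 of a standard Brownian motion in $\mathbb R^N$, and let $Y_t$ be its value at time $1-e^{-2t}$. We may take $y=Y_t$ and $z=e^t(X-Y_t)$. All scales now share one signal and one message.

For $q\in(0,1)$, put $h=\frac12\ln\frac1{1-q}=q/\varphi(q)$ and

$$Z_q=\frac{Y_{t+h}-Y_t}{\sigma\sqrt q}.$$

This vector is standard Gaussian and independent of $y$. Given $(y,z)$, its law is $\mathcal N(\sqrt q\,z,(1-q)I)$.

Take $q_1=(1+2\eta)\ell/k$. Let $g_0$ be the direction of the projection of $Z_{q_1}$ on $y^\perp$. In the unit sphere of $y^\perp$, draw a uniform great circle through $g_0$ and a uniform point $g'$ on it. Define

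$$\psi_{w,U}=\Pr(g'\in\mathcal A_{w,U}(y)\mid y,Z_{q_1}).$$

Given $y$ alone, $g'$ is uniform. Hence $\mathrm E[\psi_{w,U}\mid y]$ is bounded by (10).

Now fix $(y,z)\in\Omega_U$. Since $q_1N\to\infty$, we have $\langle g_0,\hat z\rangle\ge\sqrt{(1+\eta)\ell/k}$ with probability at least $1/2$. Given the circle, $\langle g',\hat z\rangle$ has an arcsine law, whose density is at least $1/\pi$ between $0$ and $\langle g_0,\hat z\rangle$. Its density given $(y,z)$ is therefore at least $1/(2\pi)$ on $[0,\sqrt{(1+\eta)\ell/k}]$.

The conditional laws of $g'$ and $g_U$ are invariant under rotations that fix $y$ and $z$. Each is thus determined by the law of its inner product with $\hat z$. Comparing densities through (F2) gives

$$\mathrm E[\psi_{W,U}\mid y,z]\ge\frac{e^{-r\ell}}{2\pi kn}\ge e^{-2r\ell}\qquad\text{on }\Omega_U. \tag{12}$$

The last inequality uses $k\le\ell n$ and $\ln n=o(r)$.

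*Step 3: Turn a rare event into a typical information gain.* We use reverse hypercontractivity, in the manner of the converses in [16]. Let $\Gamma_t$ be $\ln\Pr(W=w\mid Y_t)$ evaluated at $w=W$.

Put $\gamma=\eta\ell_0/(2k)$. For each admissible size $\ell$, choose a multiple $h_\ell$ of $\gamma$ such that $q_2=1-e^{-2h_\ell}$ lies between $(1+3\eta)\ell/k$ and $(1+4\eta)\ell/k$. Define

$$\mathcal G_\ell=\{\Gamma_{t+h_\ell}-\Gamma_t\le(1-2\eta)\ell\Lambda\}.$$

Condition on the path up to $Y_{t+h_\ell}$ and use the Markov property. With (10), this gives

$$\mathrm E[\psi_{W,U}\mathbf 1_{\mathcal G_\ell}]\le e^{(1-2\eta)\ell\Lambda}\sum_w\mathrm E\left[\Pr(W=w\mid y)\,\psi_{w,U}\right]\le e^{3r\ell-\eta\ell\Lambda}. \tag{13}$$

Given $(y,z)$, the message is fixed, $\psi_{W,U}$ is a function of $Z_{q_1}$, and $\mathcal G_\ell$ is determined by $Z_{q_2}$. These two vectors are rescaled values of a Brownian bridge. Their correlation is

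$$\sqrt{\frac{q_1(1-q_2)}{q_2(1-q_1)}}\le1-\frac\eta4 .$$

Suppose that $\Omega_U$ holds and $\Pr(\mathcal G_\ell\mid y,z)\ge e^{-r\ell}$. Then (9) and (12) give $\mathrm E[\psi_{W,U}\mathbf 1_{\mathcal G_\ell}\mid y,z]\ge e^{-12r\ell/\eta}$. Comparing with (13) and using $r=o(\Lambda)$, we find

$$\Pr(\Omega_U\cap\mathcal G_\ell)\le e^{-r\ell}+e^{(3+12/\eta)r\ell-\eta\ell\Lambda}\le2e^{-r\ell}.$$

Call $t$ *steep* if $\mathcal G_\ell$ fails for some admissible size $\ell$. By (7) and (11),

$$\Pr(\text{loud at }t)\le\Pr(t\text{ is steep})+o(1). \tag{14}$$

*Step 4: Count the steep scales.* We have $h_\ell\le(1+4\eta)(\ell/k)/\varphi((1+4\eta)\bar\delta)$. So each steep scale begins an interval on which $\Gamma$ rises with average slope at least

$$s=\frac{1-2\eta}{1+4\eta}\,\varphi\big((1+4\eta)\bar\delta\big)\,k\Lambda .$$

Let $n_*$ count the steep points of the grid $\gamma,2\gamma,\dots$ up to $(1-\eta)L$. Select the interval of the first steep point. Then select the interval of the first steep point at or after its end, and continue. The selected half-open intervals are disjoint and have total length at least $\gamma n_*$. They end before $L$, since $h_\ell=O(1)$.

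Let $I_i=\Gamma_{(i+1)\gamma}-\Gamma_{i\gamma}$ run over the grid increments up to $L$. We have shown that $\sum_iI_i^+\ge s\gamma n_*$.

The sum $\sum_i\mathrm EI_i$ telescopes and is at most $B\ln2$. Summing over the possible messages shows that $\mathrm Ee^{-I_i}\le1$, and hence $\mathrm EI_i^-\le1$. Therefore

$$s\gamma\,\mathrm En_*\le B\ln2+L/\gamma=B\ln2+o(K\Lambda L).$$

Some grid point thus has probability at most $B\ln2/((1-\eta)sL)+o(1)$ of being steep. For small $\eta$, this is bounded by a constant smaller than $\kappa'$. Now (14) completes the proof. ∎

---

## CAN SUMS DO WHAT SEARCHES CANNOT?

A decoder might combine weak evidence from all columns without selecting any of them. To cover this possibility, say that a decoder has *column degree $d$* if

$$\hat x=\sum_{|T|\le d}F_T(W,\omega,V_T),$$

where each $F_T$ is measurable and, for fixed $(W,\omega)$, bounded. This is coordinate degree [17] with columns as the coordinates. It includes every polynomial of degree $d$ in the entries of $V$, with coefficients that depend arbitrarily on the message. All $N$ columns may contribute.

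**THEOREM 3.** Assume (1) and $K=N^{o(1)}$. Suppose that a code has a decoder of column degree $d$, and that $\mathrm E\|x-\hat x\|^2\le\epsilon^2$ for every orthogonal $V$ and every $K$-sparse $u$ with $\|u\|\le1$. Then

$$B\ge(\varphi(\delta)-o(1))\,K\ln(N/K)\log_2(1/\epsilon).$$

*Proof.* Take $\Lambda=\lambda$ and $\ell_0=1$. If the bound fails along a subsequence, Proposition 1 applies with some $\bar\delta>\delta$ and $\kappa'<1$. Use the scale that it provides. Let $\mathcal Q$ be the event that the outcome is quiet, $\|x\|\le1$, and $\|z\|^2\le2N$.

*Small marginals.* Let $\mathcal H$ be generated by $\omega$, $y$, the $E_i$, and the ungrouped columns. Given $\mathcal H$, the $m$ groups are independent uniform bases of their subspaces. Call this product law $Q$. In the rest of the proof, $T$ denotes a set of groups, and $S=\{s_1,\dots,s_k\}$.

Put $p_w=\Pr(W=w\mid y)$ and $p'_w=\Pr(W=w,\mathcal Q\mid\mathcal H)$. Discard the pairs $(\mathcal H,w)$ with $p'_w\le N^{-\eta/4}p_w$. This removes probability at most $N^{-\eta/4}$ from $\mathcal Q$.

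For a remaining pair, let $P'$ be the law conditioned on $\mathcal H$, $W=w$, and $\mathcal Q$. Write $\mathrm E'$ for its expectation. Neither $W$ nor $\mathcal Q$ depends on the bases chosen within inactive groups. Under $P'$, those groups therefore retain their product law given $(S,V_S,z)$.

Let $f_T$ be the density of $P'(T\subseteq S,\ V_T\in\cdot\,)$ with respect to $Q$. For admissible $U$, quietness gives $\Pr(W=w,\mathcal Q\mid\mathcal F_U)\le e^{(1-\eta)\ell\Lambda}p_w$. Average this bound over the choices of $S$ that contain $T$. For $1\le|T|=\ell\le d$, we obtain

$$f_T\le\frac{p_w}{p'_w}\left(e^{(1-\eta)\Lambda}\,\frac km\right)^\ell\le N^{-\eta\ell/2}.$$

Since $\sum_{|T|=\ell}\int f_T\,dQ=\binom k\ell$, it follows that

$$\chi:=\sum_{1\le|T|\le d}d^{|T|}\|f_T\|_Q^2\le\sum_{\ell\ge1}(dkN^{-\eta/2})^\ell=o(1), \tag{15}$$

where $\|\cdot\|_Q$ is the $L^2(Q)$ norm.

*Comparison of norms.* Put $\bar z=\mathrm E'z$ and

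$$F=(2\sqrt N\hat x-y)/\sigma-\bar z,\qquad\mathcal E^2=\mathrm E'\|F-(z-\bar z)\|^2 .$$

Let $F=\sum_{|T|\le d}F^T$ be the orthogonal Hoeffding decomposition under $Q$. Thus $F^T$ depends only on the groups in $T$ and has mean zero in each of them.

We use the Jensen argument of Schramm and Wein [18]. Define $\mathcal KF(V)$ by drawing $(S,V'_S)$ from $P'$, replacing the groups of $V$ in $S$ by $V'_S$, and averaging $F$. If $V\sim Q$, the modified matrix has law $P'$. Since $\mathrm E'(z-\bar z)=0$, Jensen's inequality gives $\|\mathcal KF\|_Q\le\mathcal E$.

Split $\mathcal KF^T$ according to $T_0=S\cap T$. The part with $T_0=\emptyset$ is $P'(S\cap T=\emptyset)F^T$, and

$$P'(S\cap T\ne\emptyset)\le\sum_{i\in T}\|f_{\{i\}}\|_Q\le\sqrt\chi .$$

A part with $T_0\neq\emptyset$ lies in the Hoeffding space of $T\setminus T_0$ and has norm at most $\|F^T\|_Q\|f_{T_0}\|_Q$. Apply Cauchy–Schwarz within each such space, with weights $d^{|T_0|}$. The sum of all these parts has squared norm at most

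$$\chi\sum_T\|F^T\|_Q^2\sum_{T_0\subseteq T}d^{-|T_0|}\le e\chi\|F\|_Q^2 .$$

Hence $\|\mathcal KF-F\|_Q\le3\sqrt\chi\,\|F\|_Q$. By (15), $\|F\|_Q\le2\mathcal E$ for large $N$.

*Small correlation.* In $\mathrm E'\langle F,z-\bar z\rangle$, the constant component contributes zero. The component $F^T$ also contributes zero unless $T\subseteq S$. Since $\|z-\bar z\|\le2\sqrt{2N}$,

$$|\mathrm E'\langle F,z-\bar z\rangle|\le2\sqrt{2N}\sum_{T\neq\emptyset}\|F^T\|_Q\|f_T\|_Q\le4\sqrt{2N\chi}\;\mathcal E .$$

Consequently,

$$\mathrm E'\|z-\bar z\|^2\le\sqrt{2N}\,\mathcal E+4\sqrt{2N\chi}\,\mathcal E\le2\sqrt N\,\mathcal E. \tag{16}$$

Apply Lemma 2 with $U=\emptyset$ to the estimates $y+\sigma\bar z$. It shows that $\|z-\bar z\|^2\ge(1-\bar\delta)N/16$ outside an event of probability $o(1)$. The retained part of $\mathcal Q$ has probability at least $1-\kappa'-o(1)$. Averaging (16) over it and using Cauchy–Schwarz gives a constant $c>0$ with

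$$\mathrm E\left[\|x-\hat x\|^2\,\mathbf 1_{\mathcal Q}\right]\ge c\sigma^2\ge c\,\epsilon^{2-2\eta}.$$

For large $N$ this exceeds $\epsilon^2$, a contradiction. ∎

## CONCLUSIONS—WHAT DOES THE PENALTY BUY?

For worst-case sparse signals and pursuit decoders, the multiplicative rate penalty of compressive sampling is the price of avoiding exhaustive search. In regime (1), with $K(N/K)^{o(1)}$ retrieved columns, scalar quantization of random measurements is optimal to first order at every width ratio $\delta<1$. Searching half of the sparsity pattern at a time lowers the constant only from $2$ to $1/\ln2\approx1.44$. Coming within any constant factor of the informed encoder requires width $(1-o(1))K$.

These results have limits. Theorems 2 and 3 are unconditional, but they concern two specified classes of decoders and are not running-time bounds for all algorithms. We have not proved a matching construction within the class of Theorem 3. Our lower bounds also rely on the encoder's ignorance of the coefficient magnitudes, so they do not apply to the known Gaussian amplitudes and fixed sparsity ratio of [1]. They address the case in which sparsity is all that the encoder has been promised.

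## REFERENCES

[1] V.K. Goyal, A.K. Fletcher, and S. Rangan, "Compressive sampling and lossy compression," *IEEE Signal Processing Mag.*, vol. 25, no. 2, pp. 48–56, 2008.

[2] P.T. Boufounos, "Universal rate-efficient scalar quantization," *IEEE Trans. Inform. Theory*, vol. 58, no. 3, 2012.

[3] R. Saab, R. Wang, and Ö. Yılmaz, "From compressed sensing to compressed bit-streams: Practical encoders, tractable decoders," arXiv:1604.00700, 2016.

[4] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters, "Exponential decay of reconstruction error from binary measurements of sparse signals," *IEEE Trans. Inform. Theory*, vol. 63, no. 6, 2017.

[5] D.L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, no. 1, 2009.

[6] A.K. Fletcher and S. Rangan, "Orthogonal matching pursuit: A Brownian motion analysis," *IEEE Trans. Signal Processing*, vol. 60, no. 3, 2012.

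[7] D. Gamarnik and I. Zadik, "Sparse high-dimensional linear regression. Estimating squared error and a phase transition," *Ann. Statist.*, vol. 50, no. 2, 2022.

[8] A.S. Bandeira, A. El Alaoui, S.B. Hopkins, T. Schramm, A.S. Wein, and I. Zadik, "The Franz–Parisi criterion and computational trade-offs in high dimensional statistics," in *Proc. NeurIPS*, 2022.

[9] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," arXiv:2002.12903, 2020.

[10] K. Do Ba, P. Indyk, E. Price, and D.P. Woodruff, "Lower bounds for sparse recovery," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2010.

[11] D. Klinc, C. Hazay, A. Jagmohan, H. Krawczyk, and T. Rabin, "On compression of data encrypted with block ciphers," *IEEE Trans. Inform. Theory*, vol. 58, no. 11, 2012.

[12] P.T. Boufounos and S. Rane, "Secure binary embeddings for privacy preserving nearest neighbors," in *Proc. IEEE Workshop Information Forensics and Security*, 2011.

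[13] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, vol. 12, 1973.

[14] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, vol. 180, 1982.

[15] B. Klartag and O. Regev, "Quantum one-way communication can be exponentially stronger than classical communication," in *Proc. ACM Symp. Theory of Computing*, 2011.

[16] J. Liu, R. van Handel, and S. Verdú, "Second-order converses via reverse hypercontractivity," *Math. Stat. Learn.*, vol. 2, no. 2, pp. 103–163.

[17] D. Kunisky, "Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing," arXiv:2403.07862, 2024.

[18] T. Schramm and A.S. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Statist.*, vol. 50, no. 3, 2022.
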